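# The Influence of a Single Sample on Tree-Structured Mutual Information Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks what happens to the median-split tree estimate of mutual information when one sample is replaced. Since the cells must keep their counts, the replacement pushes other samples along a chain of adjacent cells. For a smooth positive density in dimension $d$ and a tree with $K$ leaves, the expected length of this chain is shown to be of exact order $K^{\alpha_d}$, where $2^{\alpha_d}$ is an explicit algebraic number and $\alpha_2\approx0.634$. For dependent variables and $K\asymp n^l$, $0<l<1/3$, the rescaled change in the estimate differs from the prediction of the influence function by an error of mean square $\Theta(K^{\alpha_d-2/d})$. The estimate is asymptotically linear and normal in every dimension, yet its jackknife variance is consistent if and only if $d\le3$.

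## Index Terms

Mutual information, tree-structured partitions, statistically equivalent blocks, k-d trees, average sensitivity, influence function, jackknife.

## I. Introduction

Consider a random vector $Z=(X,Y)$ in $\mathbb R^p\times\mathbb R^q$, with $d=p+q\ge2$, law $P$, and product of marginals $Q=P_X\times P_Y$. With $r=dP/dQ$ and $\imath=\log r$, the mutual information (MI) is

$$I(X;Y)=\mathbb E\,\imath(Z).\tag{1}$$

A histogram-based estimate uses $n$ i.i.d. samples to build cells $U_A=U_A^X\times U_A^Y$ and returns

$$\hat I=\sum_A P_n(U_A)\log\frac{P_n(U_A)}{Q_n(U_A)},\tag{2}$$

where $P_n$ is the empirical law and $Q_n$ is the product of its marginals. Darbellay and Vajda [1] used adaptive trees for this purpose. Silva and Narayanan [2], [3] split each cell at an empirical median, cycling through the coordinates, and obtained strong consistency for cells of mass about $n^{-l}$, $l\in(0,1/3)$. Gonzalez *et al.* [4] built an independence test on the same tree-structured partition (TSP).

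These works compare $\hat I$ with $I(X;Y)$. Here we compare it with the estimate from a sample that differs in one point. For a fixed partition, at most two cell counts change. In the median tree no count can change, so cuts must move, and each moved cut may force further moves below it. The concentration bounds of [3] are of order larger than $n^{-1/2}$ and cannot resolve this effect.

### A. Contribution and Related Work

Theorem 1 determines how many cells change. Theorem 2 determines the effect on $\hat I$ in the range of cell sizes of [3], and finds a transition between $d=3$ and $d=4$. Theorem 3 shows that the limit law of $\hat I$ has no such transition. Corollary 2 draws the consequence for the jackknife.

The median tree is a perfectly balanced k-d tree [5]. Dynamic k-d trees usually relax exact balance or keep several trees [6], [7]. Exponents arising from algebraic equations are known for partial match queries in random k-d trees [8]. Our count of changed cells is an *average sensitivity* in the spirit of Varma and Yoshida [9]; Hara and Yoshida [10] studied that notion for decision tree learning. We know of no earlier determination of this count for the median tree.

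It is classical that the jackknife overestimates variance on average [11] and is inconsistent for a single median, because it depends on one spacing [12]. In our problem a growing number of spacings contribute, and the dimension decides whether they average out.

Section II introduces a representation of the tree. Sections III and IV treat the partition and the estimate, and Section V treats the jackknife. Auxiliary proofs are in the appendices.

## II. The Median Tree and Its Skeleton

### A. Setting

The tree has height $m$ and $K=2^m\le n$ leaves, denoted by $A$. A node $v$ has depth $|v|$, lower child $v0$, upper child $v1$, and cut coordinate $s=s(v)=1+(|v|\bmod d)$. If $v$ holds $N_v$ samples, its cut $\tau_v$ is the $\lceil N_v/2\rceil$-th smallest of their $s$-coordinates, and points with $z(s)\le\tau_v$ go to $v0$. The numbers $N_v$ are deterministic and within one of $n2^{-|v|}$. For $K\le n/2$, this is the full tree of [3, Sec. III-A] with threshold $k_n=\lfloor n/K\rfloor$.

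**Standing assumption.** $P$ has a strictly positive, continuously differentiable density $f$ on $[0,1]^d$.

Increasing transformations of the coordinates leave $\hat I$ unchanged, so it suffices that the copula have this property.

Constants $c,C>0$, and those implicit in $O,\lesssim,\asymp$, may depend on $P$ and on fixed parameters, but not on $n$ or $m$. The symbol $\tilde O$ also allows a fixed power of $\log n$. Distances are in the supremum norm, and $\Lambda=\log^2n$. An event is *overwhelming* if its complement has probability $O(n^{-t})$ for every $t$. Ties have probability zero, and in the proofs $n$ is large.

### B. The Chain of Changed Cells

Let $Z_1,\dots,Z_{n-1},a,b$ be i.i.d. with law $P$. We compare the sample completed by $a$ with the sample completed by $b$. Primes refer to the latter.

The *skeleton* is built from the $n-1$ common points. Its root has the box $[0,1]^d$ and all these points. At an internal node with closed box $V_v$ and point set $S_v$, the *pivot* $c_v$ is the $N_{v0}$-th smallest point of $S_v$ in coordinate $s$. The box is cut at $t_v=c_v(s)$, along the face $F_v=V_{v0}\cap V_{v1}$. The points strictly below and strictly above the cut form $S_{v0}$ and $S_{v1}$. Thus $|S_v|=N_v-1$.

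Each node also has a *guest* $a_v\in V_v$. The guest of the root is $a$. Of the two points $a_v$ and $c_v$, the lower in coordinate $s$ becomes $a_{v0}$ and the other becomes $a_{v1}$. Define $b_v$ in the same way, and put

$$\epsilon_v=\mathbb 1\{a_v(s)<t_v\}-\mathbb 1\{b_v(s)<t_v\}.\tag{3}$$

Call $v$ *changed* if $a_v\ne b_v$. Let $D_j$ be the number of changed nodes at depth $j$, and let $D=D_m$.

**LEMMA 1:** Node $v$ holds the samples $S_v\cup\{a_v\}$ in the first tree and $S_v\cup\{b_v\}$ in the second. The changed nodes at depth $j$ can be ordered so that their guest pairs are

$$(z_0,z_1),\ (z_1,z_2),\ \dots,\ (z_{D_j-1},z_{D_j}),\qquad z_0=a,\quad z_{D_j}=b.$$

The intermediate points are the pivots $c_v$ with $|v|<j$ and $\epsilon_v\neq0$, each listed once. In particular, exactly $D-1=\sum_v|\epsilon_v|$ common samples move to another leaf.

*Proof:* The $N_{v0}$ lowest points of $S_v\cup\{a_v\}$ are $S_{v0}$ and the lower of $a_v,c_v$. This gives the first claim by induction. If $\epsilon_v=0$, one child receives $(a_v,b_v)$ and the other receives $(c_v,c_v)$. If $\epsilon_v\ne0$, the children receive $(a_v,c_v)$ and $(c_v,b_v)$, the first pair going to the lower child exactly when $\epsilon_v=1$. □

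### C. Law and Geometry of the Skeleton

Given an order statistic, the observations below and above it are independent samples from the two conditioned laws. Applying this recursively, as in the theory of statistically equivalent blocks [13]–[15], gives two facts.

- **(P1)** The ratios $B_v=P(V_{v0})/P(V_v)$ are independent, with laws $\mathrm{Beta}(N_{v0},N_{v1})$. They generate the same sigma field $\mathcal F$ as the cuts $t_v$.
- **(P2)** Given $\mathcal F$, the points $a,b$, the pivots and the leaf samples $S_A$ are independent. The pivot $c_v$ has the law $P_v$ with density proportional to $f$ on $F_v$, and $S_A$ is i.i.d. from $P(\cdot\,|V_A)$.

Since $f$ varies on $V_v$ by a factor $1+O(\operatorname{diam}V_v)$, we also have the following.

- **(P3)** A law with density proportional to $f$ on $V_v$, or on a face of $V_v$ crossed by the cut, puts mass $B_v+O(\operatorname{diam}V_v)$ below the cut.

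The skeleton is *regular to depth $j$* if $|B_v-\frac12|\le\sqrt{\Lambda/N_v}$ for all $|v|<j$. It is *regular* if this holds with $j=m$.

**LEMMA 2:** If $j\le m$ and $2^j\le2\sqrt n$, regularity to depth $j$ is overwhelming. It implies, for $|v|\le j$, that all sides of $V_v$ are $\asymp2^{-|v|/d}$ and that

$$nP(V_v)=N_v\big(1+O(\sqrt{\Lambda/N_v})\big).\tag{4}$$

(See Appendix I for the proof, and [16] for related estimates on k-d cells.)

## III. The Number of Changed Cells

Let $\lambda=\lambda_d$ be the unique root larger than $3/2$ of

$$(2\lambda-3)\,(2^{d-1}\lambda^d-1)\,(1+\lambda+\dots+\lambda^{d-1})=1,\tag{5}$$

and let $\alpha=\alpha_d=\log_2\lambda_d$. For $\lambda>3/2$ the left side increases in both $\lambda$ and $d$, and it exceeds one at $d=2$, $\lambda=1.56$. Hence

$$1/2<\log_2(3/2)<\alpha_d<2/3.\tag{6}$$

**THEOREM 1:** For every integer $t\ge1$, all $n\geq 2$ and all $K=2^m\le n$,

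$$cK^{\alpha_d}\le\mathbb ED\le(\mathbb ED^t)^{1/t}\le C_tK^{\alpha_d}.\tag{7}$$

| $d$ | $\lambda_d$ | $\alpha_d$ | $\alpha_d-2/d$ |
|---|---|---|---|
| 2 | 1.551 | 0.634 | −0.366 |
| 3 | 1.508 | 0.593 | −0.074 |
| 4 | 1.502 | 0.586 | +0.086 |
| $\to\infty$ | 1.500 | 0.585 | +0.585 |

A median cut separates two independent points with probability about $1/2$, which suggests the growth rate $3/2$. The true rate is larger because guests lie on faces. Two guests on opposite faces are separated for certain by a cut parallel to those faces.

**COROLLARY 1:** The tree can be updated exactly after the replacement in expected time $O(K^{\alpha_d}\log(2n/K))$. For $K=n$, this order is optimal among methods that explicitly record the leaf of every sample.

*Proof:* Keep the samples of each internal node in a balanced search tree supporting rank queries. At a changed node, delete $a_v$, find $c_v$, insert $b_v$, and recurse on the changed children. The expected cost is $O(\sum_{j\le m}\lambda^j\log(2n2^{-j}))$. Conversely, $D-1$ records must change. □

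### A. Proof of Theorem 1

*Types.* Give the guests $a,b$ the type $*$. Give a guest $c_u$ at node $v$ the type $(|u|-|v|)\bmod d$, which is the number of levels until coordinate $s(u)$ is cut again. On passing to a child, type $i$ becomes $i^-=(i-1)\bmod d$, with $*^-=*$. A new guest has type $d-1$.

Let $\mathcal H_v$ record the cuts at the strict ancestors of $v$ and the sides on which the guests of those ancestors fell. Condition on $\mathcal H_v$, with $v$ changed. Each recorded side restricts a single point, so $a_v,b_v,S_v$ are independent. A guest of type $*$ has law $P(\cdot\,|V_v)$. A guest $c_u$ has density proportional to $f$ on the face $F_u\cap V_v$ of $V_v$.

Two guests of type $0$ have different $s$-coordinates, so they lie on opposite faces and are separated. For any other pair of types, (P1) and (P3) give the separation probability $\frac12+O(\operatorname{diam}V_v+N_v^{-1/2})$.

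*A positive eigenfunction.* Put $\gamma_*=\zeta_*=0$ and, for $0\le i<d$,

$$\gamma_i=(\lambda-\tfrac32)\lambda^{d-1-i},\qquad \zeta_i=(2\lambda-3)(\lambda^d-1)(2\lambda)^{d-1-i}.$$

Then $\lambda\gamma_i=\gamma_{i-1}$ and $2\lambda\zeta_i=\zeta_{i-1}$ for $i\ge1$, while

$$\lambda=\tfrac32+\gamma_{d-1},\qquad\lambda\gamma_0=\gamma_{d-1}+\tfrac12\zeta_{d-1},\qquad\lambda\zeta_0=\lambda-1+\zeta_{d-1}.$$

The last identity is (5). By substitution, $h(i,i')=1+\gamma_i+\gamma_{i'}+\zeta_i\mathbb 1\{i=i'\}$ satisfies

$$\lambda h(i,i')=\begin{cases}2h(d-1,d-1),&i=i'=0,\\[2pt]
\tfrac12\big[h(i^-,i'^-)+h(i^-,d-1)+h(d-1,i'^-)\big],&\text{otherwise.}\end{cases}\tag{8}$$

Let $h(v)$ be the value of $h$ at the types of a changed node, and zero at an unchanged node.

Call $v$ *tame* if $\operatorname{diam}V_u\le C_02^{-|u|/(2d)}$ for $u=v$ and all its ancestors. For a suitable $C_0$, it is overwhelming that all nodes are tame. To see this, apply Lemma 2 at depth $\min\{m,\lceil\frac12\log_2n\rceil\}$ and use nesting below that depth. By (8), at a tame changed node of depth $j$,

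$$\mathbb E[h(v0)+h(v1)\mid\mathcal H_v]=\lambda h(v)(1+O(\theta_j)),\qquad\theta_j=2^{-j/(2d)}+\sqrt{2^j/n}.\tag{9}$$

Note that $\sum_{j\le m}\theta_j\le C$.

*Lower bound.* We prove a local version, needed later. Fix a cube $\mathcal O\subset[0,1]^d$, and let $H_j=\mathbb E\sum_{|v|=j}h(v)\mathbb 1\{V_v\subset\mathcal O\}$. The node with guest $a$ is changed, and with probability at least $c$ the point $a$ lies in the concentric half-size cube. Hence $H_j\ge c$ beyond some fixed depth $j_0$. For the whole cube we may take $j_0=0$.

By (9), $H_{j+1}\ge\lambda(1-C\theta_j)H_j$, the contribution of nodes that are not tame being absorbed in the error. For the boundedly many $j$ with $C\theta_j>1/2$, use $H_{j+1}\ge cH_j$, which holds because a changed node has a changed child. Therefore

$$\mathbb E\,\#\{v\text{ changed}:|v|=j,\ V_v\subset\mathcal O\}\gtrsim\lambda^j,\qquad j_0\le j\le m.\tag{10}$$

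*Upper bound.* Let $\mathcal A_u$ be generated by $a,b$ and the pivots of the strict ancestors of $u$. Under this additional conditioning, (9) remains valid at descendants whose guests differ from $a_u$ and $b_u$. By the chain structure, at most two changed descendants per depth are excluded. The conditional expected total weight of tame descendants thus obeys $x_{j+1}\le\lambda(1+C\theta_j)x_j+C$. So their conditional expected number of changed nodes at depth $j$ is at most $C\lambda^{j-|u|}$.

Let $D(u)$ count the tame changed leaves under $u$. We show by induction on $t$ that $\mathbb E[D(u)^t|\mathcal A_u]\le C_t\lambda^{t(m-|u|)}$; the case $t=1$ was just proved. Expanding $(D(v0)+D(v1))^t$ at every internal node $v$ of the subtree gives

$$D(u)^t=D(u)+\sum_v\sum_{i=1}^{t-1}\binom ti D(v0)^iD(v1)^{t-i}.$$

The two counts are independent given $\mathcal A_{v0}=\mathcal A_{v1}$, and they vanish unless $v$ is tame and changed. For $t\ge2$, the conditional mean is therefore at most $C\sum_j\lambda^{j-|u|}\lambda^{t(m-j)}\le C\lambda^{t(m-|u|)}$. Finally, $D\le n$, and $D=D(\mathrm{root})$ on an overwhelming event. □

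## IV. The Influence on the Estimate

From now on $K\asymp n^l$ for a fixed $l\in(0,1/3)$, as in [3]. The influence function of MI is $\imath-I(X;Y)$. It predicts that $n(\hat I-\hat I')$ is close to $\imath(a)-\imath(b)$. Define

$$R=n(\hat I-\hat I')-\big(\imath(a)-\imath(b)\big),\qquad\Gamma=K^{\alpha_d-2/d}.\tag{11}$$

**THEOREM 2:** We have $\mathbb ER^2\le C\Gamma$. If $X$ and $Y$ are dependent, then for all large $n$,

$$c\,\Gamma\le\mathbb ER^2\le C\Gamma,\qquad\mathbb P\big(|R|\ge c\sqrt\Gamma\big)\ge c.\tag{12}$$

By (6), $\Gamma\to0$ for $d\le3$ and $\Gamma\to\infty$ for $d\ge4$.

The idea is as follows. The increments of $\imath$ along the chain add up to $\imath(b)-\imath(a)$. In the estimate, each increment is multiplied by a nearly exponential spacing of mean one. There are about $K^\alpha$ increments, of size about $K^{-1/d}$, so the resulting variance is of order $\Gamma$. The proof must also control the empirical marginals and a second-order drift.

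### A. Notation and Two Lemmas

Put $k=n/K$, $w=K^{-1/d}$ and $\eta=k^{-1/2}$. Then $\Gamma=w^2K^\alpha$ and

$$K\eta\asymp n^{-(1-3l)/2}\to0.\tag{13}$$

Let $P_0=n^{-1}\sum_{i<n}\delta_{Z_i}$. Let $\mathcal E$ be the event that the skeleton is regular and that, for every product of intervals $F$,

$$|P_0(F)-P(F)|\le\sqrt{\Lambda P(F)/n}+\Lambda/n.\tag{14}$$

We use the relative Vapnik–Chervonenkis inequality [17, Th. 5.1]. For $N$ samples and a class with shatter coefficient $S$, it gives, with probability at least $1-2\delta$ and uniformly over the class,

$$|P_N(F)-P(F)|^2\le4\max\{P_N(F),P(F)\}\,\frac{\log(4S(2N)/\delta)}N.$$

Boxes have polynomial shatter coefficients. Taking $\log(1/\delta)=\log^{3/2}n$ and using Lemma 2 shows that $\mathcal E$ is overwhelming.

*Gaps.* Let $t_v^-$ be the largest $s$-coordinate in $S_{v0}$, and let

$$G_v=\{z\in V_v:t_v^-<z(s)\le t_v\}.$$

Its interior contains no common point, so $nP(G_v)\le3\Lambda$ on $\mathcal E$. In a regular skeleton, a slab along $F_v$ of this mass has width at most $\Delta=C\Lambda w/k$. By Lemma 1,

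$$\tau_v=t_v\ \text{ if }a_v(s)>t_v,\qquad\tau_v=\max\{t_v^-,a_v(s)\}\ \text{ otherwise.}\tag{15}$$

Thus, on $\mathcal E$, the corners of $U_A$ and $U_A'$ (restricted to the unit cube) are within $\Delta$ of those of $V_A$.

*Jumps.* Put $\rho_A=P(V_A)/Q(V_A)$. In a regular skeleton, $\rho_A=r(z)+O(w)$ for $z$ within $O(w)$ of $V_A$. For $z\in V_v$, let $\rho_v^+(z)$ and $\rho_v^-(z)$ be the values $\rho_A$ of the leaves just above and just below the projection of $z$ on $F_v$. Set

$$\psi_v=\rho_v^+-\rho_v^-,\qquad g_v=\log(\rho_v^+/\rho_v^-).$$

These functions are $\mathcal F$-measurable, are $O(w)$, and do not depend on $z(s)$. On $F_v$ we have $g_v=\psi_v/r+O(w^2)$. We set both to zero if the skeleton is not regular.

Call $v$ an *$X$-node* if $s(v)\le p$. For such a node and $z=(x,y')\in V_v$, put

$$\omega_v=P_Y(V_v^Y),\qquad\bar\psi_v(z)=\int_{V_v^Y}\psi_v(x,y)P_Y(dy).$$

For $Y$-nodes, exchange the two variables. In a regular skeleton, $\omega_v\lesssim2^{-|v|/d}$ and $|\bar\psi_v|\lesssim w\omega_v$.

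*Coincidences.* Three rare configurations need separate accounting.

- A node $v$ is *exceptional* if $a$, $b$, or the pivot of a strict ancestor or descendant has its $s(v)$-coordinate within $\Delta$ of $t_v$.
- For an $X$-node $v$ and an internal node $u\ne v$, write $u\sim v$ if $V_u^X$ is within distance $\Delta$ of $V_v^X$ and $|c_u(s(v))-t_v|\le\Delta$.
- Let $\mathcal C_X$ be the set of points within $\Delta$ of two faces $F_u,F_v$ of $X$-nodes with $s(u)\neq s(v)$.

Let $\nu_X=P_0^X\times P_Y$. With the symmetric definitions for $Y$, put

$$\Omega=\#\{\text{exceptional nodes}\}+\sum_v\omega_v\,\#\{u:u\sim v\}+n\nu_X(\mathcal C_X)+n\nu_Y(\mathcal C_Y).$$

**LEMMA 3:** $\mathbb E[\Omega\,\mathbb 1\{\text{regular}\}]=\tilde O(K\eta)$. (See Appendix II.)

**LEMMA 4:** Let the variables $\kappa_v$ be $\mathcal F$-measurable, bounded by one in absolute value, and zero if the skeleton is not regular. Then

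$$\mathbb E\Big(\sum_v\epsilon_v\kappa_v\Big)^2\le Cm\,(K^{2/d}+K^\alpha).$$

(See Appendix III.)

### B. Proof of Theorem 2

Pathwise estimates below are made on $\mathcal E$. The terms of the decomposition are bounded by a power of $n$ (recall that $0\le\hat I\le\log n$), so the complement of $\mathcal E$ is negligible in their moments.

*Step 1: Linearization.* The leaf counts are the same in both trees. Hence $n(\hat I-\hat I')=-T_X-T_Y$, where

$$T_X=\sum_AN_A\log(x_A/x_A'),\qquad x_A=P_n^X(U_A^X),$$

and $T_Y$ is symmetric. By (4), (14) and (15), both $x_A$ and $x_A'$ equal $P_X(V_A^X)(1+\tilde O(\eta))$. The mean value theorem gives

$$N_A\log(x_A/x_A')=n\rho_AP_Y(V_A^Y)\,(x_A-x_A')\,(1+\tilde O(\eta)).\tag{16}$$

Let $\pi(z)$ be the leaf reached by routing $z$ with the cuts $\tau_v$ at $X$-nodes and $t_v$ at $Y$-nodes. Its cells are $U_A^X\times V_A^Y$, up to $\nu_X$-null sets. Define $\pi'$ from $\tau'$.

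The two routes can first part only at a changed node, and there are at most $mD$ changed internal nodes. The points parting at one node form a box of volume $\tilde O(1/n)$. So (14) gives $n\nu_X(\pi\ne\pi')=\tilde O(D)$, and therefore $n\sum_AP_Y(V_A^Y)|x_A-x_A'|=\tilde O(D)$.

The contribution of $a=(a^X,a^Y)$ to the main term of (16), summed over $A$, is

$$\int\rho_{\pi(a^X,y)}P_Y(dy)=\int r(a^X,y)P_Y(dy)+O(w)=1+O(w).$$

The contribution of $b$ cancels it up to $O(w)$. Thus

$$T_X=T_X^\circ+O(w)+\tilde O(\eta D),\qquad T_X^\circ=n\int(\rho_\pi-\rho_{\pi'})\,d\nu_X=\tilde O(wD).$$

Summing the increments of $\log\rho_A$ along the chain of Lemma 1 gives $\sum_v\epsilon_vg_v(c_v)=\imath(b)-\imath(a)+O(w)$. Hence

$$R=R^\circ+O(w)+\tilde O(\eta D),\qquad R^\circ=\sum_v\epsilon_vg_v(c_v)-T_X^\circ-T_Y^\circ.\tag{17}$$

Since $\eta\le1/K$ and $\alpha/2+1/d<1$, Theorem 1 shows that the error in (17) is $o(\sqrt\Gamma)$ in $L_2$.

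*Step 2: Reduction to gaps.* Parallel cuts on one branch are at least $cw\gg\Delta$ apart. A point outside $\mathcal C_X$ is therefore within $\Delta$ of at most one $X$-face on any branch. Apart from a $\nu_X$-null set, $\pi$ sends such a point to its skeleton leaf, unless $z\in V_v$ and $\tau_v<z(s)\le t_v$ for some $X$-node $v$. In that case it sends the point to the leaf across $F_v$, which adds $\psi_v(z)$ to $\rho$.

By (15), a nonexceptional node thus contributes $\epsilon_v\psi_v\mathbb 1_{G_v}$ to $\rho_\pi-\rho_{\pi'}$. On $\mathcal C_X$, both $\rho_\pi-\rho_{\pi'}$ and the sum of these contributions are $\tilde O(w)$. Each exceptional node affects $T_X^\circ$ by $\tilde O(w)$. Consequently,

$$T_X^\circ=\sum_{X\text{-nodes}}\epsilon_v\sum_{i<n}\phi_v(X_i)+\tilde O(w\Omega),\qquad\phi_v(x)=\int(\psi_v\mathbb 1_{G_v})(x,y)P_Y(dy).\tag{18}$$

Here $|\phi_v|\lesssim w\omega_v$, and both $n\int|\phi_v|\,dP$ and $\sum_i|\phi_v(X_i)|$ are $\tilde O(w)$.

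*Step 3: The empirical marginals.* Let $\mathcal G\supset\mathcal F$ be generated by $a,b$ and all pivots. It determines every $\epsilon_v$. Fix a depth $j$ of $X$-nodes. Reveal $\mathcal G$ and the points attaining $t_v^-$ for $|v|=j$. The event that the skeleton is regular and $nP(G_v)\le3\Lambda$ for all these $v$ is now known, and it contains $\mathcal E$. We work on this event.

By (P2), the unrevealed points are independent. Leaf $A$ contains $N_A-1$ or $N_A-2$ of them, drawn from $P$ conditioned on the part of $V_A$ outside the depth-$j$ gaps. Their total intensity is therefore $n(1+\tilde O(\eta))P$ off these gaps and zero on them.

Let $M_j$ be their contribution to $\sum_{|v|=j}\epsilon_v\sum_i\phi_v(X_i)$, minus its conditional mean. Set $M_j=0$ off the event. At equal depth, the supports of $\phi_u$ and $\phi_v$ meet only if $u=v$ or $u\sim v$. So the conditional variance of $M_j$ is at most

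$$Cn\int\Big(\sum_{|v|=j}\epsilon_v\phi_v\Big)^2dP=\tilde O\big(w^2(2^{-j/d}D_j+\Omega)\big).$$

Define $M_j$ symmetrically at depths of $Y$-nodes, and let $M=\sum_jM_j$. Since $\lambda>2^{1/d}$, Theorem 1 and Lemma 3 give

$$\mathbb EM^2=\tilde O(w\Gamma)=o(\Gamma).\tag{19}$$

Among the revealed points, $c_v$ contributes $\bar\psi_v(c_v)$ to $\sum_i\phi_v(X_i)$, and the point attaining $t_v^-$ contributes zero. A revealed point or gap belonging to another node $u$ matters only if $u\sim v$, and then by $\tilde O(w\omega_v)$. Up to a total error $\tilde O(w\Omega+wK\eta)$, what remains of the inner sum at $v$ is

$$\bar\psi_v(c_v)+n\int\phi_v\,dP-n\int_{G_v}\phi_v\,dP=\bar\psi_v(c_v)+n\int_{G_v}\Big(\frac{\psi_v}r-\bar\psi_v\Big)dP.$$

The gap has width at most $\Delta$, so this equals

$$\bar\psi_v(c_v)+nP(G_v)\,\mu_v+\tilde O(w\Delta),\qquad\mu_v=\int\Big(\frac{\psi_v}r-\bar\psi_v\Big)dP_v=O(w).\tag{20}$$

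*Step 4: The spacings.* In a regular skeleton, for $0\le x\le3\Lambda$, let $G_v(x)$ be the slab of $V_{v0}$ along $F_v$ with $P$-mass $x/n$. Let $\xi_v$ be the supremum of those $x\le3\Lambda$ for which $G_v(x)$ contains no point of $\bigcup_AS_A$. On $\mathcal E$, we have $\xi_v=nP(G_v)$ unless $v$ is exceptional.

By (P2) and (4), the conditional probability that $F=G_u(x)\cup G_v(y)$ contains no such point is

$$\prod_A\Big(1-\frac{P(F\cap V_A)}{P(V_A)}\Big)^{N_A-1}=e^{-nP(F)}(1+\tilde O(\eta)).$$

For $u\ne v$, the slabs overlap in positive measure only if the nodes lie on one branch and cut different coordinates. The overlap is then a fraction $O(\Delta/w)$ of the deeper slab. So $nP(F)=x+y+\tilde O(1/k)$. Integrating the tails yields

$$\mathbb E[\xi_v|\mathcal G]=1+\tilde O(\eta),\quad\operatorname{Cov}(\xi_u,\xi_v|\mathcal G)=\mathbb 1\{u=v\}+\tilde O(\eta),\quad\mathbb E[\xi_v^4|\mathcal G]\le C.\tag{21}$$

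At any one depth the $\xi_v$ are conditionally independent, because they involve disjoint sets of leaves.

*Step 5: Upper bound.* Put $\chi_v=g_v-\bar\psi_v$ and

$$W_1=\sum_v\epsilon_v\Big(\chi_v(c_v)-\int\chi_v\,dP_v\Big),\qquad W_2=\sum_v\epsilon_v\mu_v\big(\xi_v-\mathbb E[\xi_v|\mathcal G]\big),$$

$$W_3=\sum_v\epsilon_v\int\Big(g_v-\frac{\psi_v}r\Big)dP_v.$$

All three are zero if the skeleton is not regular. By (18), (20) and (21), the remainder

$$\Xi=\big(R^\circ-(W_1-W_2+W_3-M)\big)\mathbb 1_{\mathcal E}$$

is $\tilde O(w\Omega+wK\eta)$. Hence $\mathbb E|\Xi|=\tilde O(wK\eta)$ by Lemma 3. Each term defining $\Xi$ is also $\tilde O(wD)$. Hölder's inequality and Theorem 1 give

$$\mathbb E\Xi^2\le(\mathbb E|\Xi|)^{1-1/t}(\mathbb E|\Xi|^{t+1})^{1/t}=\tilde O\big(\Gamma\,(K\eta)^{1-1/t}K^{\alpha/t}\big).$$

By (13), this is $o(\Gamma)$ for a large fixed $t$.

The coefficients in $W_3$ are $O(w^2)$, so Lemma 4 gives $\mathbb EW_3^2=\tilde O(w^2+w^2\Gamma)=o(\Gamma)$. With (17) and (19), we obtain

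$$\mathbb E\big(R-(W_1-W_2)\big)^2=o(\Gamma).\tag{22}$$

Reveal $\mathcal F,a,b$, and then the pivots in order of depth. Each $\epsilon_v$ is known before $c_v$, so the terms of $W_1$ are martingale differences. Thus $\mathbb EW_1^2\lesssim w^2\mathbb ED\lesssim\Gamma$. By (21),

$$\mathbb EW_2^2=\mathbb E\sum_v\epsilon_v^2\mu_v^2+\tilde O(\eta w^2K^{2\alpha})=\mathbb E\sum_v\epsilon_v^2\mu_v^2+o(\Gamma)\lesssim\Gamma.\tag{23}$$

This proves the upper bound.

*Step 6: Lower bound.* If $X$ and $Y$ are dependent, $r$ is not constant. Some derivative $\partial_sr$ is then bounded away from zero on a cube $\mathcal O$. Let $j\in[m-d,m-1]$ be the last depth that cuts coordinate $s$. Consider a node $v$ at this depth, in a regular skeleton, with $V_v\subset\mathcal O$.

Every leaf under $v1$ spans the full $s$-width of $V_{v1}$. Moreover, $\rho_A$ is the $Q$-average of $r$ on $V_A$, which differs from the Lebesgue average by $O(w^2)$. So the Lebesgue average of $\rho_v^+$ on $F_v$ equals that of $r$ on $V_{v1}$, up to $O(w^2)$. The same holds for $\rho_v^-$ and $V_{v0}$.

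These two averages of $r$ differ by at least $cw$. On $F_v$, both $f$ and $r$ are constant up to a factor $1+O(w)$, and $\bar\psi_v=O(w^2)$. Hence $|\mu_v|\ge cw$. A tame changed node at depth $j$ separates its guests with conditional probability at least $\frac12-o(1)$. So (10) and (23) give $\mathbb EW_2^2\gtrsim\Gamma$.

Conditional independence at each depth, (21), and Minkowski's inequality give

$$(\mathbb EW_2^4)^{1/4}\lesssim w\sum_j(\mathbb ED_j^2)^{1/4}\lesssim\sqrt\Gamma.$$

Let $W_2^*$ be a conditionally independent copy of $W_2$ given $\mathcal G$. By the Paley–Zygmund inequality, $|W_2-W_2^*|\ge c\sqrt\Gamma$ with probability at least $c$. Since $W_1$ is $\mathcal G$-measurable, $W_1-W_2$ and $W_1-W_2^*$ have the same law. Therefore $|W_1-W_2|\ge c\sqrt\Gamma/2$ with probability at least $c/2$. Together with (22), this proves (12). □

## V. Asymptotic Normality and the Jackknife

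The instability found for $d\ge4$ does not appear in the limit law. Write $Z_n=a$ and $\sigma^2=\operatorname{Var}\imath(Z)$.

**THEOREM 3:** In every dimension, there are deterministic numbers $0\le L_n\le CK^{-2/d}$ such that

$$\hat I=\frac1n\sum_{i=1}^n\imath(Z_i)-L_n+o_{\mathbb P}(n^{-1/2}).\tag{24}$$

Consequently, $\sqrt n\,(\hat I-I(X;Y)+L_n)$ converges in law to $\mathcal N(0,\sigma^2)$. (See Appendix IV.)

Here $L_n$ is an approximation error, which need not be small relative to $n^{-1/2}$. Given $n+1$ samples, let $\hat I_{-i}$ be the estimate obtained by rebuilding the tree of height $m$ without $Z_i$. Let $\bar I$ be the average of these values. The jackknife estimate of $\sigma^2$ is

$$\hat\sigma_J^2=n\sum_{i=1}^{n+1}(\hat I_{-i}-\bar I)^2.$$

**COROLLARY 2:** Let $X$ and $Y$ be dependent. If $d\le3$, then $\mathbb E(\hat\sigma_J-\sigma)^2\to0$. If $d\ge4$, then $\mathbb E\hat\sigma_J^2\asymp\Gamma\to\infty$, and $\mathbb P(\hat\sigma_J^2\ge c\Gamma)\ge c$ for large $n$. Thus the jackknife is consistent if and only if $d\le3$.

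*Proof:* Expressing a sum of squares through pairwise differences gives

$$\hat\sigma_J^2=\frac1{2n(n+1)}\sum_{i\ne j}\big(\imath(Z_j)-\imath(Z_i)+R_{ij}\big)^2,$$

where each $R_{ij}$ has the law of $R$. Without the $R_{ij}$, this is the sample variance $\hat\sigma^2$ of the bounded variables $\imath(Z_i)$. The triangle inequality gives $\mathbb E(\hat\sigma_J-\hat\sigma)^2\le\frac12\mathbb ER^2$, which settles $d\le3$.

For $d\ge4$, the order of the mean follows from (12). The fraction of pairs with $|R_{ij}|\ge c\sqrt\Gamma$ has mean at least $c$, so it exceeds $c/2$ with probability at least $c/2$. □

## VI. Concluding Comments

For $d\ge4$, an error bar obtained by rebuilding the tree without each sample can be too large by a power of $n$. This occurs for every dependent law satisfying the standing assumption and every $l\in(0,1/3)$.

A remedy is to use the cells of a single tree. On $\mathcal E$, the ratio $P_n(U_A)/Q_n(U_A)$ approximates $r$ uniformly on $U_A$. Therefore

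$$\sum_AP_n(U_A)\Big(\log\frac{P_n(U_A)}{Q_n(U_A)}-\hat I\Big)^2$$

is a consistent estimate of $\sigma^2$ in every dimension.

The results concern the tree produced by the growing stage. They do not cover the data-dependent pruning of [3], or copula densities that vanish or are unbounded. Theorem 1 holds down to one sample per leaf, whereas Theorem 2 relies on (13).

## Appendix I: Proof of Lemma 2

The variable $B_v$ is a central order statistic of $N_v-1$ uniform variables. By Hoeffding's inequality, it violates the regularity bound with probability at most $2e^{-c\Lambda}$. A union bound gives the first claim.

Under regularity, $P(V_v)$ is a product of factors $\frac12(1+O(\sqrt{\Lambda/N_u}))$ over the ancestors $u$. The errors form a geometric series, which gives (4).

Let $\beta_v$ be the fraction of the side of $V_v$ below the cut. Since $f$ is bounded above and away from zero, $\beta_v\in[c,1-c]$. Diameters thus decay geometrically. As $\beta_v=B_v+O(\operatorname{diam}V_v)$, the sum of $|\beta_v-\frac12|$ along a branch is bounded. The claim on side lengths follows. □

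## Appendix II: Proof of Lemma 3

*Exceptional nodes.* In a regular skeleton, a pivot on the same branch as $v$ and with the same cut coordinate is at least $cw$ away from $t_v$ in that coordinate. Given $\mathcal F$, the $s(v)$-coordinate of $a$, of $b$, or of a pivot with a different cut coordinate has density $O(1/w)$. There are at most $mK$ ancestor–descendant pairs of internal nodes. The expected count is $O(mK\Delta/w)=\tilde O(K/k)$.

*Related pairs.* Let $v$ be an $X$-node and $j=\max\{|u|,|v|\}$. If $s(u)\ne s(v)$, the preceding density bound shows that $|c_u(s(v))-t_v|\le\Delta$ has conditional probability $\tilde O(1/k)$.

If $s(u)=s(v)$, choose one of the two nodes that has depth $j$, and condition on all other cuts of depth at most $j$. This determines both boxes and regularity to depth $j$. The Beta density in (P1) is $O(\sqrt{n2^{-j}})$, so the remaining cut has density $O(2^{j/d}\sqrt{n2^{-j}})$. In both cases, the conditional probability is $\tilde O(k^{-1}\sqrt{n2^{-j}})$.

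By comparison of volumes, $O(2^jP_X(V_v^X))$ boxes of depth $j$ have $X$-projections within $\Delta$ of $V_v^X$. Including their ancestors costs a factor $j+1$. Multiplying by $\omega_v$ gives $\tilde O(2^jQ(V_v))$, which sums over $v$ to $\tilde O(2^j)$. The same holds for $Y$-nodes. The expected weighted count is thus

$$\tilde O\Big(\sum_{j<m}2^jk^{-1}\sqrt{n2^{-j}}\Big)=\tilde O(K\eta).$$

*Corners.* A cube of side $w$ is within $\Delta$ of $O(1)$ leaves, whose faces lie in $O(1)$ hyperplanes. So $\mathcal C_X$ has volume $O((\Delta/w)^2)$. By (P2), the points of $\bigcup_AS_A$ contribute $\tilde O(n/k^2)=\tilde O(K/k)$ to the mean of $n\nu_X(\mathcal C_X)$.

If $(c_u^X,y)\in\mathcal C_X$, one of the two nearby faces belongs to some $v\ne u$. Then $u\sim v$, and $y$ is within $\Delta$ of $V_v^Y$. The pivots therefore contribute at most $C\sum_v\omega_v\#\{u:u\sim v\}$, which was bounded above. The case of $\mathcal C_Y$ is symmetric. □

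## Appendix III: Proof of Lemma 4

Fix a regular system of cuts, a node $u$, and arbitrary positions of its two guests. Averaging over the pivots in its subtree, put

$$\bar\epsilon_v=\mathbb E\epsilon_v,\qquad\sigma_v=\mathbb E[\delta_{a_v}-\delta_{b_v}].$$

The pivot $c_v$ is independent of $\epsilon_v$, so the rule for guests gives

$$\sigma_{v0}=\sigma_v|_{\rm below}-\bar\epsilon_vP_v,\qquad\sigma_{v1}=\sigma_v|_{\rm above}+\bar\epsilon_vP_v.\tag{25}$$

Since $\sigma_v$ has total mass zero, $\bar\epsilon_v=\frac12[\sigma_v({\rm below})-\sigma_v({\rm above})]$. Apart from the two initial atoms, $\sigma_v$ is a combination of measures with density proportional to $f$ on faces of $V_v$.

Let $x_{j,i}$ be the total variation of these face measures on faces normal to coordinate $i$, summed over the descendants of depth $j$. Let $x_j=\sum_ix_{j,i}$. Suppose depth $j$ cuts coordinate $s$. By (P3), each face crossed by the cut is divided in proportions $\frac12+O(\vartheta_j)$, where $\vartheta_j=2^{-j/d}+\sqrt{\Lambda2^j/n}$ has bounded sum. Hence

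$$\sum_{|v|=j}|\bar\epsilon_v|\le1+\tfrac12x_{j,s}+C\vartheta_jx_j.\tag{26}$$

By (25), $x_{j+1,s}\le2x_{j,s}+2+C\vartheta_jx_j$, while $x_{j+1,i}\le x_{j,i}$ for $i\ne s$.

Let $n_{j,i}=(j-|u|)/d+O(1)$ count the depths in $[|u|,j)$ that cut coordinate $i$. Then $y_j=\max_i2^{-n_{j,i}}x_{j,i}$ satisfies

$$y_{j+1}\le(1+C\vartheta_j)y_j+C2^{-(j-|u|)/d},\qquad y_{|u|}=0.$$

So $y_j$ is bounded. By (26), the sum of $|\bar\epsilon_v|$ over the subtree is at most $C2^{(m-|u|)/d}$, uniformly in the initial guests.

Now form the Doob martingale of $\sum_v\epsilon_v\kappa_v$, revealing first $\mathcal F,a,b$ and then the pivots in order of depth. Its initial value is $O(K^{1/d})$. If $\epsilon_u=0$, the pivot $c_u$ passes only to an unchanged child, and its increment is zero. Otherwise the preceding bound, applied to both children, shows that the increment is $O(2^{(m-|u|)/d})$. By orthogonality and Theorem 1, the second moment is at most

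$$CK^{2/d}+C\sum_{j<m}\lambda^j4^{(m-j)/d}\le Cm(K^{2/d}+K^\alpha).\qquad\square$$

## Appendix IV: Proof of Theorem 3

*Stability of the boxes.* For a box $V$, let $f_V$ and $f_V^\times$ be the densities of $P(\cdot\,|V)$ and $Q(\cdot\,|V)$, rescaled to the unit cube. Both are bounded away from zero. Both are Lipschitz, in supremum norm, as functions of the corners of $V$.

Consider two regular arrays $(B_v)$ and $(\tilde B_v)$, and let $e_v$ be the largest distance between corresponding corners at $v$. The relative position of a cut is the $B_v$-quantile of a marginal of $f_{V_v}$. The two relative positions thus differ by $O(e_v+|B_v-\tilde B_v|)$. For either child $v'$,

$$e_{v'}\le e_v+C2^{-|v|/d}\big(e_v+|B_v-\tilde B_v|\big).$$

Iterating,

$$e_A\le C\sum_{v\text{ ancestor of }A}2^{-|v|/d}|B_v-\tilde B_v|.\tag{27}$$

*The approximation error.* For a partition $U=(U_A)$, write $J(U)=\sum_AP(U_A)\log(P(U_A)/Q(U_A))$. The chain rule for divergence gives

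$$L:=I(X;Y)-J(V)=\sum_AP(V_A)\,\mathrm{KL}(f_{V_A}\|f_{V_A}^\times).$$

In a regular skeleton both densities are $1+O(w)$. On this range, $x\log(x/y)-x+y$ is $O(w^2)$ and its partial derivatives are $O(w)$. Hence $0\le L\le Cw^2$. By (27) and the product formula for $P(V_A)$, changing only $B_v$ within its regular range changes $L$ by at most $Cw2^{-|v|}|B_v-\tilde B_v|$.

Clip each $B_v$ to its regular range, which changes nothing on an overwhelming event. Let $L_n$ be the mean of the resulting $L$. By (P1) and the Efron–Stein inequality [11], its variance is at most

$$Cw^2\sum_v4^{-|v|}/N_v=O(w^2m/n)=o(1/n).$$

On $\mathcal E$, passing from $V_A$ to $U_A$ changes $P$- and $Q$-masses by a factor $1+\tilde O(1/k)$. Since $1/k\lesssim n^{-2/3}$,

$$J(U)=I(X;Y)-L_n+o_{\mathbb P}(n^{-1/2}).\tag{28}$$

*The estimation error.* Let $V_A^*$ be the deterministic boxes obtained with all $B_v=\frac12$. Let $\rho^*$ equal $\rho_A^*=P(V_A^*)/Q(V_A^*)$ on $V_A^*$. By (27) and $d\ge2$, on $\mathcal E$ the corners of $U_A$ are within $\tilde O(w\eta)$ of those of $V_A^*$.

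Up to constants, (14) holds for $P_n-P$. Multiplying the marginal bounds gives the same inequality for $Q_n-Q$, with $Q(F)$ on the right. A Taylor expansion therefore yields

$$\hat I-J(U)=\sum_A\big[(P_n-P)(U_A)\log\rho_A^*-(Q_n-Q)(U_A)\,\rho_A^*\big]+\tilde O(\eta^2).$$

The difference $\mathbb 1_{U_A}-\mathbb 1_{V_A^*}$ is a signed sum of indicators of at most $2d$ boxes, each of volume $\tilde O(\eta/K)$. Replacing $U_A$ by $V_A^*$ thus costs $\tilde O(\sqrt{K\eta/n}+K/n)$ in total, which is $o(n^{-1/2})$ by (13). Hence

$$\hat I-J(U)=\int\log\rho^*\,d(P_n-P)-\int\rho^*\,d(Q_n-Q)+o_{\mathbb P}(n^{-1/2}).$$

The function $\rho^*$ is deterministic and equals $r+O(w)$. So the first integral is $\int\imath\,d(P_n-P)+O_{\mathbb P}(wn^{-1/2})$. For the second, $\int\rho^*dQ_n$ is a V-statistic with a bounded kernel, both of whose one-variable projections are $1+O(w)$. Hoeffding's decomposition shows that the second integral is $O_{\mathbb P}(wn^{-1/2}+n^{-1})$. Combining these estimates with (28) proves (24). □
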